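# Adaptive Task Assignment for Crowdsourced Classification: A Correction and a Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Ho, Jabbari and Vaughan (2013) gave an online algorithm for assigning labeling tasks to crowd workers. Their main theorem bounds its cost and its error on each task. We show that the error bound is false for their algorithm, so the theorem cannot be proved as printed. The cost bound is true, and we prove it. We then replace their assignment rule by a known re-solving rule and give a short proof of both bounds, under the original hypotheses and with no loss in the constants.

## 1. Introduction

Labels bought from a crowd are unreliable, so a requester usually buys several for each task and takes a vote. When workers differ in skill and arrive one at a time, the requester must also decide who should label what. Ho, Jabbari and Vaughan (2013), henceforth HJV, learn a weight for each task from an initial sample of workers and use these weights for all later assignments. Their Theorem 5 says that this is nearly as cheap as the offline optimum, and nearly as accurate on each task.

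We set out to simplify the proof, but part of the statement fails. HJV's Lemma 9 takes a concentration bound that holds for fixed weights and applies it to weights computed from the sample. Such weights can overfit. We prove three results.

- The cost bound holds for HJV's algorithm (Theorem 1).
- The error bound fails for that algorithm, even for one task fixed in advance (Theorem 2).
- Both bounds hold once the assignment rule is changed (Theorem 3).

Theorem 3 is our replacement for the main theorem, and its proof does not use the other two. The idea is that one dual vector combines all the covering constraints into a single number per worker, so no union bound over tasks is needed. The proof also avoids HJV's case analysis of dual solutions, their bound on the rounding gap, and their quadratic inequalities.

## 2. Related Work

Our work is closest to that of HJV and of Kesselheim et al. (2014). The model is HJV's, as are the observations behind Lemmas 1–3, which we prove afresh. The re-solving rule, and its analysis by revealing arrivals backward, are due to Kesselheim et al., who treat packing programs. We know of no earlier simplification or correction of HJV's theorem.

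Devanur & Hayes (2009) and Agrawal et al. (2014) control learned weights by a union bound over their possible values. This introduces a dependence on the number of constraints, as do the uniform convergence bounds of Hsu et al. (2016) and Teng & Wang (2026). Gupta & Molinaro (2016) handle covering constraints in random order with a logarithmic dependence. HJV's claims allow no such loss.

Evaluating a fixed dual solution on a random sample is a familiar device in this literature. Lemma 4 applies it to all prefixes at once. Theorem 1 draws on two other known ideas: the monotonicity of prices for substitutes (Kelso & Crawford, 1982) and leave-one-out exchangeability (Haussler et al., 1994).

## 3. The Model

There are $n$ binary tasks of $T$ types. Worker $j$ accepts at most $M_j$ tasks and labels task $i$ correctly with probability $p_{ij}$, independently of other labels. This probability depends on $i$ only through its type. Her *quality* is $q_{ij}=(2p_{ij}-1)^2$.

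A fixed set of $N=m+k$ workers arrives in uniformly random order, where $k=\gamma m$. Let $W_r$ be the set of the first $r$ arrivals. The *sample* is $S=W_k$, and the other $m$ workers form the *primary* set $P$. Only primary workers receive real tasks. We write $\mathrm{ALG}$ for the number of these assignments.

**Benchmark:** Let $C_\epsilon=2\ln(1/\epsilon)$. Then $\mathrm{OPT}$ is the least number of assignments to $P$ that respects capacities and gives every task total quality at least $C_\epsilon$. Let $\bar y$ be optimal for the fractional relaxation. The requester knows a number $\bar q^*_{\min}>0$ that is at most $\sum_jq_{ij}\bar y_{ij}/\sum_j\bar y_{ij}$ for every $i$.

**Parameters:** Let $\epsilon,\delta\in(0,1/2)$, $\gamma\in[1/C_\epsilon,1]$ and $s\ge8\ln(4TN/\delta)/(\bar q^*_{\min})^2$. Put
$$t=\sqrt{\frac{\ln(4TN/\delta)}{2s}},\qquad l_1=\frac{4t}{\bar q^*_{\min}},\qquad C=(1-l_1)C_\epsilon,$$
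$$B=\gamma C,\qquad c=\frac Cm=\frac Bk,\qquad L=\ln\frac4\delta,\qquad l_2=\frac{6L}{\sqrt B}.$$
Here $C$ is HJV's $C_{\epsilon'}$, and $L>\ln8>2$. We have $l_1\le1$, and we ignore the vacuous case $l_1=1$.

**Gold standard tasks:** Each worker answers $s$ questions of each type whose labels are known. Her success rates give estimates $\hat p_{ij}$ and $\hat q_{ij}=(2\hat p_{ij}-1)^2$. As in HJV, the estimates carry independent continuous noise of negligible size. Almost surely the $\hat q_{ij}$ are then distinct, and no subset of them sums to $B$.

By Hoeffding's inequality and a union bound over workers and types, with probability at least $1-\delta/2$,
$$|\hat p_{ij}-p_{ij}|\le t\quad\text{for all }i,j.\tag{1}$$
The estimates are independent of the order. **In the lemmas, the estimates are fixed and satisfy (1).**

**HJV's algorithm:** The *sampled LP* is the fractional problem on $S$ with qualities $\hat q$ and demand $B$. Let $y^s$ be its optimal solution, and let $\hat x$ be the optimal multipliers of its covering constraints. Call $\hat q_{ij}x_i-1$ the *value* of task $i$ to worker $j$ at weights $x$. Each primary worker receives those of her $M_j$ most valuable tasks at $\hat x$ that have nonnegative value. Labels are combined by a vote with weights $2\hat p_{ij}-1$.

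**The claims:** Let $\hat q_{\min}=\min\{\hat q_{ij}:y^s_{ij}>0\}$. Let $\hat q_i$ be the average quality of the workers assigned to task $i$, and put $l_{3,i}=4t/\hat q_i$. HJV's Theorem 5 asserts that, with probability at least $1-\delta$,
$$\mathrm{ALG}\le\Big(1+\frac{\min(m,n)}{\hat q_{\min}nC}+\frac{35L}{\hat q_{\min}\sqrt B}\Big)\mathrm{OPT},\tag{I}$$
$$\Pr[\text{task }i\text{ is mislabeled}\mid\text{estimates, assignment}]\le\epsilon^{(1-l_1)(1-l_2)(1-l_{3,i})}.\tag{II}$$

HJV assume that the benchmark and the sampled LP are feasible. They also make the *perturbation assumption*, of which we need only that no sampled worker has two equal values at $\hat x$. Call a run *regular* if these conditions hold. By "a claim holds with probability $1-\delta$" we mean that regular runs violating it have probability at most $\delta$.

Three points of reading should be explicit.

1. We follow HJV's Theorem 2, from which they derive Theorem 5, in stating (II) for any given task and in writing $y^s_{ij}>0$. Their Theorem 5 writes $y^s_{ij}=1$, which agrees with this after rounding up, as in their Lemma 7. Theorem 3 also gives a version for all tasks at once.
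2. A negative factor in the exponent of (II) is read as zero.
3. HJV define $\hat q_i$ with true qualities in some places and with estimates in another. We take the larger of the two averages, which gives the stronger claim.

## 4. The Offline Problem

### 4.1. Combining the Labels

**Lemma 1.** *If the workers assigned to task $i$ have total estimated quality $Q_i$, the vote errs with probability at most $e^{-Q_i(1-l_{3,i})/2}$. In particular, $Q_i\ge(1-l_2)C$ implies (II).*

All proofs are in the appendix.

### 4.2. The Linear Programs

Write $|y|$ for the sum of the coordinates of $y$, and $\operatorname{avg}_W$ for the average over $j\in W$. Worker $j$'s fractional assignments form the set $Y_j=\{y\in[0,1]^n:|y|\le M_j\}$. Minimizing over $y_j\in Y_j$, define
$$V(W,d)=\min\big\{\operatorname{avg}_W|y_j|:\ \operatorname{avg}_W\hat q_{ij}y_{ij}\ge d\text{ for all }i\big\},$$
$$\Phi_u(W,D)=\min\Big\{\sum_{j\in W}|y_j|+u\sum_i\Big(D-\sum_{j\in W}\hat q_{ij}y_{ij}\Big)_+\Big\}.$$
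We set $V=\infty$ if the first program is infeasible. Otherwise $V\le n$. The sampled LP has optimum $kV(S,c)$. The second program permits a shortfall at a penalty of $u$ per unit.

**Lemma 2.** *In a regular run, $mV(P,c)\le\mathrm{OPT}$ and $\gamma\,\mathrm{OPT}\ge n\max(1,B)$.*

### 4.3. Passing to the Dual

For $x\ge0$ let $f_j(x)=\max_{y\in Y_j}\sum_i(\hat q_{ij}x_i-1)y_i$, so that $0\le f_j(x)\le|x|$. LP duality gives
$$V(W,d)=\sup_{x\ge0}\big(d|x|-\operatorname{avg}_Wf_j(x)\big),\qquad\Phi_u(W,D)=\max_{x\in[0,u]^n}\Big(D|x|-\sum_{j\in W}f_j(x)\Big).\tag{2}$$
The supremum is attained when finite. At an optimal primal-dual pair of either program, each $y_j$ attains $f_j(x)$. In the second program, a task with $x_i<u$ has no shortfall.

**Lemma 3.** *In a regular run, $y^s$ gives every task total estimated quality exactly $B$. It has $y^s_{ij}=1$ whenever the value of $i$ to $j$ at $\hat x$ is positive and among her $M_j$ largest. Each $\hat x_i$ equals $1/\hat q_{ij}$ for some $j$ with $y^s_{ij}>0$, so $\hat x_i\le1/\hat q_{\min}$.*

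## 5. The Online Problem

### 5.1. Learning from the Sample

Put
$$\eta=1/\sqrt B,\qquad a=(1-3L\eta)c,\qquad b=\max(1,\sqrt B).$$
Once the demand per worker is lowered from $c$ to $a$, no later prefix is likely to cost more per worker than the sample does.

**Lemma 4.** *If $l_2<1$ and $k\le r_0\le N$, then with probability at least $1-\delta/16$ over all orders, $V(W_r,a)\le V(W_{r_0},c)$ for every $r\ge r_0$.*

The sample, in turn, can be compared with the benchmark.

**Lemma 5.** *There is a number $H\ge nb^2$, independent of the order, such that with probability $1-\delta/4$ we have $H\le\gamma\,\mathrm{OPT}$ and*
$$\Phi_u(S,B)\le\big(1+u\min(1,7L/b)\big)H\quad\text{for all }u\ge1.$$

### 5.2. Using Fixed Task Weights

**Theorem 1.** *HJV's algorithm satisfies (I) with probability $1-\delta$, even without the term containing $\min(m,n)$.*

**Theorem 2.** *For every $\delta\in(0,1/2)$ there are admissible parameters, an instance with capacities at most two, and a fixed task with the following property. With probability at least $2/3$, the run is regular and HJV's algorithm has error probability at least $1/49$ on that task, while the right side of (II) is below $e^{-100}$.*

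In this instance, the workers who cover the task in the sample are drawn to other tasks whenever they fall outside the sample. The number of tasks is exponential in $B$. A weaker error bound survives, by the union bound of Devanur & Hayes (2009).

**Proposition 1.** *With probability $1-\delta$, HJV's algorithm satisfies (II) for all tasks if $l_2$ is replaced by $4\sqrt{(L+\ln n+n\ln N)/B}$.*

### 5.3. Putting the Pieces Together

The following algorithm uses the same workers, gold standard tasks and vote as HJV's. It solves $m$ linear programs where theirs solves one.

> **Re-solving Algorithm**
>
> Estimate each worker's qualities on arrival. If $l_2\ge1$, then (II) is vacuous and no assignments are made. Otherwise, for $r=k+1,\dots,N$:
>
> 1. Compute an optimal solution $y$ of $V(W_r,a)$ by a rule that ignores the arrival order. If the program is infeasible, skip this worker.
> 2. Give the current worker $j$ a random set of at most $M_j$ tasks that contains each task $i$ with probability $y_{ij}$.

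For step 1, one can sort the workers by their estimates before solving. For step 2, use systematic sampling: lay half-open intervals of lengths $y_{ij}$ end to end, and select those that meet a uniformly shifted copy of the integers.

**Theorem 3.** *Fix any task $i$. With probability $1-\delta$, the Re-solving Algorithm satisfies both (I) and (II), and in fact*
$$\mathrm{ALG}\le\Big(1+\frac{11L}{\hat q_{\min}\sqrt B}\Big)\mathrm{OPT}.$$
*The same holds for all tasks simultaneously if $2\sqrt{(\ln n)/C}$ is added to $l_2$ in (II).*

Here $\hat q_{\min}$ and regularity still refer to HJV's sampled LP. Nothing is assumed about the later programs.

## 6. Conclusion

Task weights learned once from a sample control the total cost, but they can leave an individual task with almost no labels. Re-solving achieves both guarantees. For fixed weights, the correct dependence of the error on $n$ remains open.

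## A. Appendix

Theorem 3 needs only A.1–A.5 and A.9, together with the following standard bound.

Let $X$ be a sum of $[0,1]$-valued variables revealed one at a time, and let $\mu$ be the sum of their conditional means. Applying $e^w\le1+w+w^2$ (for $|w|\le1$) to each term gives
$$\mathbb E\,e^{\theta(X-\mu)-\theta^2\mu}\le1\qquad(|\theta|\le1).\tag{3}$$
This also holds for a sample drawn without replacement, with $\mu=\mathbb EX$. Indeed, the expectation of a continuous convex function of the sum is at most its value under sampling with replacement (Hoeffding, 1963, Theorem 4). By Markov's inequality, for $0<\theta\le1$ each of
$$X\le(1+\theta)\mu+z/\theta,\qquad X\ge(1-\theta)\mu-z/\theta\tag{4}$$
fails with probability at most $e^{-z}$. We often use $e^{-L}=\delta/4<1/8$.

### A.1. Proof of Lemma 1

Assume $l_{3,i}<1$, and let the true label be $1$. Put $w_j=2\hat p_{ij}-1$ and $\mu_j=2p_{ij}-1$. Since $|w_j-\mu_j|\le2t$, worker $j$'s weighted vote has mean $w_j\mu_j\ge\max(w_j^2,\mu_j^2)-2t$. The total therefore has mean at least $Q_i(1-l_{3,i}/2)$. Since $\sum_jw_j^2=Q_i$, Hoeffding's inequality bounds the probability of a nonpositive total by
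$$e^{-Q_i(1-l_{3,i}/2)^2/2}\le e^{-Q_i(1-l_{3,i})/2}.\qquad\square$$

### A.2. Proof of Lemma 2

By (1), $\hat q_{ij}\ge q_{ij}-4t$. Hence
$$\sum_j\hat q_{ij}\bar y_{ij}\ge(1-l_1)\sum_jq_{ij}\bar y_{ij}\ge C,$$
so $\bar y$ is feasible for $V(P,c)$. Its total cost is at most $\mathrm{OPT}$. For the second claim, $\mathrm{OPT}\ge nC_\epsilon$ and $\gamma C_\epsilon\ge\max(1,B)$. $\square$

### A.3. Proof of Lemma 3

A slack covering constraint would let us lower the cost, so all are tight. No subset of the qualities sums to $B$, so every task has a fractional entry.

Worker $j$'s values are distinct and $y^s_j$ attains $f_j(\hat x)$. Thus $y^s_j$ equals $1$ on the positive values among her $M_j$ largest, and $0$ on all other nonzero values. A fractional entry therefore has value zero, which means $\hat x_i=1/\hat q_{ij}$. $\square$

### A.4. Proof of Lemma 4

For each nonempty set $W$, use (2) to choose $x\ge0$ with
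$$a|x|-\operatorname{avg}_Wf_j(x)\ge\min\{V(W,a),n+1\}>0.$$
Call $h_j=f_j(x)/|x|\in[0,1]$, defined for all $N$ workers, the *certificate* of $W$. Then $\operatorname{avg}_Wh<a$. By (2), and since finite values of $V$ are at most $n$, every set $W'$ satisfies
$$\operatorname{avg}_{W'}h-\operatorname{avg}_Wh\le c-a\quad\Longrightarrow\quad V(W',c)\ge V(W,a).\tag{5}$$

Reveal $W_N,W_{N-1},\dots,W_{r_0}$ in turn. The *record* at time $r$ is the set revealed so far with the largest $V(\cdot,a)$, with ties going to the newest. Let $h$ be its certificate, and let $Z_r$ be the average of $h$ on $W_r$ minus its average on the record. Then $Z_N=0$. By (5), it suffices that $Z_{r_0}\le c-a$. We stop the process if $Z_r$ ever exceeds $c-a$.

The next step deletes a uniformly random $j\in W_r$. If a new record is set, then $Z_{r-1}=0$. Otherwise $Z_{r-1}=Z_r+\xi$, where
$$\xi=\frac{\operatorname{avg}_{W_r}h-h_j}{r-1}.$$
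Take $\theta=\eta k$. Before stopping we have $\operatorname{avg}_{W_r}h\le c$. So, conditionally on what has been revealed,
$$\mathbb E\xi=0,\qquad|\theta\xi|\le1,\qquad\theta^2\,\mathbb E\xi^2\le\frac{\theta^2c}{(r-1)^2}=\frac k{(r-1)^2}.$$
Thus $\mathbb Ee^{\pm\theta\xi}\le e^{k/(r-1)^2}$. Since $\cosh$ is smallest at zero, a new record can only help, and
$$\mathbb E\cosh(\theta Z_{r-1})\le e^{k/(r-1)^2}\cosh(\theta Z_r).$$
The exponents sum to at most $2$, and $\theta(c-a)=3L$. By Markov's inequality, the process is stopped with probability at most $e^2/\cosh(3L)\le2e^{2-3L}\le\delta/16$. $\square$

### A.5. Proof of Lemma 5

If $b\le7L$, take $H=nb^2$ and use the empty assignment and Lemma 2.

Otherwise $b=1/\eta$ and $l_2<1$. Apply Lemma 4 to the reversed order with $r_0=m$. Together with Lemma 2, it shows that, with probability $1-\delta/16$,
$$V(W_N,a)\le V(P,c)\le\mathrm{OPT}/m.$$
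The left side does not depend on the order. If it is infinite, regular runs have probability at most $\delta/16$ and there is nothing to prove. So let $y$ attain it, and set $H=\max\{kV(W_N,a),nB\}$. On the event above, $H\le\gamma\,\mathrm{OPT}$. We now restrict the fixed solution $y$ to $S$.

*Cost.* Apply (4) to $\sum_{j\in S}|y_j|/n$ with $\theta=\eta$ and $z=L+1$. Since $n/\eta\le\eta H$, the cost is at most $(1+2L\eta)H$, except with probability $e^{-L-1}\le3\delta/32$.

*Shortfall.* The sum $X_i=\sum_{j\in S}\hat q_{ij}y_{ij}$ has mean at least $(1-3L\eta)B$. By (3) with $\theta=-\eta$, we get $\mathbb Ee^{\eta(B-X_i)}\le e^{3L+1}$. So $\Delta_i=(B-X_i)_+$ satisfies
$$\mathbb Ee^{\eta\Delta_i}\le1+e^{3L+1}\le3e^{3L}.$$
By convexity, the same bound holds with $\Delta_i$ replaced by its average over $i$. Markov's inequality gives $\sum_i\Delta_i\le5Ln/\eta\le5L\eta H$, except with probability $3e^{-2L}\le3\delta/32$.

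Hence $\Phi_u(S,B)\le(1+7L\eta u)H$ for all $u\ge1$. The three failure probabilities sum to at most $\delta/4$. $\square$

### A.6. Proof of Theorem 1

Fix estimates satisfying (1). HJV's rule gives worker $j$ exactly $g_j=\min(M_j,\#\{i:\hat q_{ij}\hat x_i\ge1\})$ tasks. Let $\lambda=\lceil4L+b\rceil\le5Lb$. By Lemma 2,
$$\lambda n\le(5L/b)\,\mathrm{OPT}.\tag{6}$$
Since $\mathrm{ALG}\le mn$, we may assume $m\ge\lambda$.

Draw a set $A$ of $\lambda$ workers from $P$ without replacement, and let $U=S\cup A$. For $u=2,4,8,\dots$, choose an optimal pair $y^u,x^u$ for $\phi_u=\Phi_u(U,B+\lambda+2)$, depending only on $U$. Write
$$K_u=\sum_{j\in U}|y^u_j|,\qquad v_u=Lu/b,\qquad F_u=(1+15v_u)H.$$

**Step 1: In a regular run, $u>1/\hat q_{\min}$ implies $g_j\le|y^u_j|$ for all $j\in U$.**

It suffices to show that $x^u_i>\hat x_i$ for all $i$, since nonnegative values at $\hat x$ are then positive at $x^u$. Suppose not, and choose $i$ minimizing $x^u_i/\hat x_i$. Then $x^u_i\le\hat x_i<u$, so task $i$ has no shortfall, and $\sum_{j\in S}\hat q_{ij}y^u_{ij}\ge B+2$.

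Consider $j\in S$ with $y^u_{ij}>0$. At $x^u$, task $i$ has nonnegative value to her, and fewer than $M_j$ tasks have larger value. Both facts persist at $\hat x$, because the weight of $i$ is multiplied by the largest factor, which is at least $1$. By Lemma 3, $y^s_{ij}=1$ unless $\hat q_{ij}\hat x_i=1$, and this exception occurs for at most one $j$. So $y^s$ gives task $i$ at least $B+1$, contradicting Lemma 3.

**Step 2: Exchangeability.**

Call $U$ *cheap* if $\phi_u\le(1+8v_u)H$ for every $u$. On the event of Lemma 5, $U$ is cheap for every choice of $A$. Indeed, $\phi_u\le\Phi_u(S,B)+un(\lambda+2)$, and
$$\min(1,7L/b)+(4L+b+3)/b^2\le8L/b.$$
For $b\ge7L$, this follows from $4L+b+3\le2b$. For $1\le b\le7L$, multiply by $b^2$ and check the resulting convex quadratic at both endpoints.

Call an order *bad* if it is regular, lies in the event of Lemma 5, and has $\mathrm{ALG}>(1+35L/(b\hat q_{\min}))\mathrm{OPT}$. Fix a bad order, and let $u$ be the power of two in $(1/\hat q_{\min},2/\hat q_{\min}]$. By (6), $\mathrm{ALG}-\lambda n\ge F_u/\gamma$.

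Since $g_j\le n$, each successive draw for $A$ has conditional mean of $g_j$ at least $(\mathrm{ALG}-\lambda n)/m\ge F_u/k$. By Step 1, the nonnegative variable
$$R=\mathbf 1[U\text{ is cheap}]\sum_u\prod_{j\in A}\frac{k|y^u_j|}{F_u}$$
therefore has conditional mean at least $1$ for every bad order.

On the other hand, given only $U$, the draws form a uniformly random sequence of $\lambda$ distinct members of $U$. There are at least $k^\lambda$ such sequences, and the products $\prod_j|y^u_j|$ sum over them to at most $K_u^\lambda$. With $\rho_u=K_u/F_u$, we obtain
$$\Pr[\text{bad}]\le\mathbb ER\le\max_{U\text{ cheap}}\sum_u\rho_u^\lambda.$$

**Step 3: Summing over penalties.**

For cheap $U$ we have $\rho_u\le(1+8v_u)/(1+15v_u)$. If $v_u<1/6$, this gives $\rho_u\le1-2v_u$, and so $\rho_u^\lambda\le e^{-2Lu}$. If $v_u\ge1/6$, it gives $\rho_u\le2/3$. Let $u_0$ be the first $u$ of the second kind.

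Using $y^u$ at penalty $2u$ shows that $\phi_{2u}\le2\phi_u-K_u$. Equivalently, $K_u/(2u)\le\phi_u/u-\phi_{2u}/(2u)$. Telescoping yields
$$\sum_{u\ge u_0}\rho_u\le\frac b{15LH}\sum_{u\ge u_0}\frac{K_u}u\le\frac{2(1+8v_{u_0})}{15v_{u_0}}<2.$$
Since $\lambda\ge4L$,
$$\Pr[\text{bad}]\le2e^{-4L}+2(2/3)^{\lambda-1}\le2e^{-4L}+3e^{-1.6L}\le\delta/4.$$
Adding $\delta/2$ for (1) and $\delta/4$ for Lemma 5 proves the theorem, because $b\ge\sqrt B$. $\square$

### A.7. Proof of Theorem 2

**The instance.** Choose an integer $\kappa$ with $B_0=\kappa/2+7/8>144L^2$. Set $C_\epsilon=B_0$, $\gamma=1$ and $\bar q^*_{\min}=1/100$. There is a task $0$, and there are $G$ gadgets. Each gadget has its own two tasks $\alpha,\beta$ and the following workers.

| Role | Number | Capacity | Quality on $\alpha$ | on $\beta$ | on task $0$ |
|---|---|---|---|---|---|
| key | 1 | 2 | 1 | 1/4 | 1/4 |
| link | 1 | 1 | 1/4 | 1 | 0 |
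| $\alpha$-helper | $\kappa$ | 1 | 1/2 | 0 | 0 |
| $\beta$-helper | $\kappa$ | 1 | 0 | 1/2 | 0 |
| $\alpha$-reserve | $G$ | 1 | 1/100 | 0 | 0 |
| $\beta$-reserve | $G$ | 1 | 0 | 1/10 | 0 |

Two further workers, the *specialists*, have capacity $1$ and quality $1/2$ on task $0$. All other qualities are zero. Each task is its own type, and $p_{ij}=(1+\sqrt{q_{ij}})/2$.

Consider three events.

- Each of $S$ and $P$ contains more than $100B_0$ reserves of each kind from every gadget.
- For more than $4B_0$ gadgets, all $2\kappa+2$ non-reserves lie in $S$, and likewise for $P$.
- $P$ contains a specialist.

As $G\to\infty$, the first has probability tending to $1$ by (4) and a union bound. So does the second, because by Chebyshev's inequality the fraction of such gadgets tends to $2^{-2\kappa-2}$. The third has probability tending to $3/4$.

Fix $G$ so that all three hold with probability above $0.7$. The benchmark is then feasible using reserves and keys. The bound $\bar q^*_{\min}$ is valid because every nonzero quality is at least $1/100$.

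Now let $s\to\infty$ and let the noise tend to zero. Then $B\to B_0$, and $\hat q\to q$ in probability. Below, $\approx$ denotes equality in this limit.

**The sampled LP.** Call $\alpha$ *complete* if its key and all its helpers lie in $S$. Call $\beta$ *complete* if all non-reserves of its gadget lie in $S$. Offer the sampled workers to tasks as follows.

- A link is offered to $\beta$ if $\alpha$ is complete, and to $\alpha$ otherwise.
- A key is always offered to $\alpha$. She is also offered to task $0$ if $\beta$ is complete, and to $\beta$ otherwise.
- Every other worker is offered to her one task of positive true quality.

Each task takes its offers in decreasing order of $\hat q$ until it reaches exactly $B$. The last worker is taken fractionally. Let $x_i$ be the reciprocal of her estimated quality.

A complete task is offered non-reserves of total quality $\approx\kappa/2+1>B$. It ends with a helper and has weight $\approx2$. An incomplete task lacks a helper or its worker of quality $1$, so its non-reserves supply at most $\approx\kappa/2+3/4<B$. It ends with a reserve, giving $x_\alpha\approx100$ or $x_\beta\approx10$. Task $0$ ends with a key, so $x_0\approx4$.

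The products $\hat q_{ij}x_i$ for links and keys are therefore approximately as follows.

| | $\alpha$ complete | $\alpha$ incomplete | $\beta$ complete | $\beta$ incomplete | task $0$ |
|---|---|---|---|---|---|
| link | 1/2 | 25 | 2 | 10 | 0 |
| key | 2 | 100 | 1/2 | 5/2 | 1 |

Each task takes in full the offers with product above $1$, and rejects those with product below $1$. The table shows that no link or key prefers a task to which she was not offered. Pairs of true quality zero have product $\approx0$. So every sampled worker's assignment attains $f_j(x)$. All covering constraints are tight, so by (2) the assignment and $x$ are both optimal.

Each task's last worker is fractional and has spare capacity. Complementary slackness therefore forces $\hat x=x$. Different tasks have different last workers, so a tie between two values of one worker would be a nontrivial equation among independently perturbed estimates. This has probability zero, so the run is regular.

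**The failure.** For a key in $P$, both $\alpha$ and $\beta$ are incomplete, and these two tasks fill her capacity. Task $0$ therefore receives only the one or two specialists in $P$. Each errs with probability $(1-1/\sqrt2)/2>1/7$, so the vote errs with probability at least $1/49$.

For large $s$, however, $l_2<1/2$, while $l_1$ and $l_{3,0}$ are arbitrarily small. The right side of (II) is then below $e^{-B_0/5}<e^{-100}$. For large $s$, all of this happens with probability at least $2/3$. $\square$

### A.8. Proof of Proposition 1

Fix estimates satisfying (1). Let $z=L+\ln n+n\ln N$ and $\theta=\sqrt{z/B}$. We may assume $\theta<1/4$. By Lemma 3, $\hat x$ lies in a fixed set of at most $N^n$ vectors.

For each such vector and each task $i$, consider the estimated quality that HJV's rule would obtain for $i$ from each worker. Let $\nu$ be its average over all $N$ workers. Apply the upper bound in (4) on $S$ and the lower bound on $P$. All these inequalities hold except with probability $2nN^ne^{-z}=\delta/2$.

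At $\hat x$, the rule selects every pair with $y^s_{ij}>0$, so $B\le(1+\theta)k\nu+\theta B$. Hence
$$Q_i\ge(1-\theta)m\nu-\theta B\ge(1-4\theta)C,$$
and Lemma 1 applies. $\square$

### A.9. Proof of Theorem 3

Assume $l_2<1$, so that $\eta<1/12$, and fix estimates satisfying (1).

Reveal the rounds from last to first. Given $W_r$ and all later rounds, the solution computed in round $r$ is fixed, and the current worker is uniform in $W_r$. In a feasible round, the number of assignments thus has conditional mean $V(W_r,a)$. The estimated quality delivered to task $i$ has conditional mean at least $a$.

Consider a regular run in the events of Lemma 4 (with $r_0=k$) and Lemma 5. Every round is feasible, with $V(W_r,a)\le V(S,c)$. By Lemma 3, $\hat x\in[0,u]^n$ for $u=1/\hat q_{\min}$. So (2) gives $kV(S,c)\le\Phi_u(S,B)$, and therefore
$$mV(S,c)\le(1+7L\eta/\hat q_{\min})\,\mathrm{OPT}.$$

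Apply (4) to $\mathrm{ALG}/n$ and to $Q_i$, with $\theta=\eta$ and $z=2L$. Each application fails with probability at most $\delta/32$. Using $1/\eta\le\eta C$ and $nC\le\mathrm{OPT}$, we get
$$\mathrm{ALG}\le(1+\eta)\,mV(S,c)+2L\eta\,\mathrm{OPT}\le(1+11L\eta/\hat q_{\min})\,\mathrm{OPT},$$
$$Q_i\ge(1-\eta)(1-3L\eta)C-2L\eta C\ge(1-l_2)C.$$
Lemma 1 gives (II). The total failure probability is at most $\delta/2+\delta/16+\delta/4+\delta/16<\delta$.

For all tasks at once, bound each $Q_i$ using $z=2L+\ln n$ and $\theta=\sqrt{z/C}$ instead. The claim is vacuous if $\theta>1$. Otherwise these $n$ applications fail with total probability at most $\delta/32$, and they give
$$Q_i\ge(1-3L\eta-2\theta)C\ge\Big(1-l_2-2\sqrt{(\ln n)/C}\Big)C.\qquad\square$$
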